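# Robustness Is at Odds with Accuracy Only When Examples Can Be Forged

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsipras et al. constructed a task on which every accurate classifier is non-robust, and separately conjectured a link between robustness and generative models. We show that the two are connected by theorems. First, their construction has a converse, valid for every task, norm and family of models. Whenever accuracy and robustness can be achieved separately but not together, a single attack turns inputs into examples that the models cannot tell from real examples of another class. Second, for $\ell_2$ perturbations we identify a near-optimal attack explicitly. Suppose the inputs are a mixture of log-concave clusters, with arbitrary labels. Then robustness to a short list of counterfactuals drawn by a diffusion sampler can be upgraded to robustness against all perturbations, at a radius smaller by a dimension-free factor. Up to this factor and small error terms, the accuracy–robustness frontier of the task is that of a random finite point set.

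## 1 Introduction

Training a classifier to resist small perturbations usually lowers its accuracy on clean data. Tsipras et al. (2019) showed that this loss can be unavoidable. In their example, a small shift of many weak features makes a typical input look exactly like a rare input of the other class. A classifier that labels the rare inputs correctly is therefore fooled on the typical ones.

It has been unclear how much this example explains. Classes in image benchmarks appear to be well separated, so a classifier that is both accurate and robust should exist. For this reason the observed trade-off is often attributed to limited models or algorithms instead (Nakkiran, 2019; Yang et al., 2020; Raghunathan et al., 2020). Tsipras et al. also observed that large attacks on robust models resemble the output of generative models, and conjectured that this is no accident. Two questions remain:

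*Can a trade-off arise by any mechanism other than the one in their example? And what does a generative model of the data know about robustness?*

**Our contributions.** We show that there is no other mechanism, even when the trade-off is caused by limited model capacity. Any gap between achieving the two goals separately and achieving them jointly yields an attack that forges examples of a wrong class, with success rate essentially at least that gap (Theorem 2.1). Consequently, a task with a severe trade-off for small models looks, to those models, like a task with a severe trade-off for *all* classifiers (Corollary 2.2).

We then show that, for a broad nonparametric family of tasks, a diffusion sampler already is a near-optimal $\ell_2$ adversary (Theorem 3.1). The attack adds noise to the input and regenerates it under other labels, reusing the sampler's randomness. It solves no optimization problem, and its candidates do not depend on the classifier. If a classifier withstands these candidates, then another classifier, of nearly the same accuracy, withstands every perturbation of a proportional size. This gives a formula for the frontier (Corollary 3.2).

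## 2 On the Source of the Trade-off

**Setting.** Let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$, with $\mathcal Y$ finite and $|\mathcal Y|\ge2$. In this section $\mathcal X\subset\mathbb R^d$ is finite, as it is for digitized inputs, and the norm is arbitrary. Write
$$\operatorname{err}(h)=\Pr[h(x)\ne y],\qquad \operatorname{err}_\varepsilon(h)=\Pr[\exists z:\ \|z-x\|\le\varepsilon,\ h(z)\ne y].$$
The theorem of Tsipras et al. says that on their task every classifier satisfies
$$K\operatorname{err}(h)+\operatorname{err}_\varepsilon(h)\ge1,\tag{1}$$
where $K=p/(1-p)$ and $p$ is the accuracy of the robust feature. The reason is that their attacked input, paired with the wrong label, has law at most $K\mathcal D$.

**Forgers.** We relax this property so that it makes sense for bounded models. Fix a finite family $\mathcal T$ of *tests* $T:\mathcal X\times\mathcal Y\to[-1,1]$ that contains the constant $1$ and is closed under negation. One can think of all networks of a given size and precision. For a measure $F$, write $F(T)=\int T\,dF$.

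A *forger* is a randomized map that, given $(x,y)$, either gives up or outputs $(x',y')$ with $\|x'-x\|\le\varepsilon$ and $y'\ne y$. Let $F$ be the sub-probability law of its output when $(x,y)\sim\mathcal D$. Its *success rate* is $F(1)$. It is *$(K,\gamma)$-convincing* if some weight function $\varphi:\mathcal X\times\mathcal Y\to[0,K]$ satisfies
$$|F(T)-\mathcal D(\varphi T)|\le\gamma\qquad\text{for all }T\in\mathcal T .$$
That is, the forgeries pass as reweighted real data of the classes they claim.

### 2.1 Every trade-off comes from a forger

Let $f$ and $g$ be any two classifiers. We think of $f$ as accurate and of $g$ as robust. A *switch* of size $M$ is a classifier of the form
$$h(x)=\begin{cases}g(x)&\text{if }\sum_{l=1}^M T_l(x,f(x))>t,\\ f(x)&\text{otherwise,}\end{cases}$$
with $T_l\in\mathcal T$ and $t\in\mathbb R$. We measure the trade-off by how far switches fall short of combining the merits of $f$ and $g$:
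$$\operatorname{Gap}_K=\min_{h\text{ a switch}}\big[K\operatorname{err}(h)+\operatorname{err}_\varepsilon(h)\big]-\big[K\operatorname{err}(f)+\operatorname{err}_\varepsilon(g)\big].$$
Minimizing over a richer family of models can only reduce the gap. So a trade-off for any family that contains the switches is also a trade-off in this sense.

**Theorem 2.1 (Trade-offs are forgeries).** *Let $K\ge1$, $\gamma\in(0,1)$ and $M=\lceil 9K^2\gamma^{-4}\log(2|\mathcal X||\mathcal Y|)\rceil$.*

1. *There is a $(K,\gamma)$-convincing forger with success rate at least $\operatorname{Gap}_K-\gamma$.*
2. *If a $(K,\gamma)$-convincing forger has success rate $\Phi$, then $K\operatorname{err}(h)+\operatorname{err}_\varepsilon(h)\ge\Phi-\gamma$ for every $h$ whose error indicator belongs to $\mathcal T$.*

Part 2 is the argument of Tsipras et al. Part 1 is its converse, with the same $K$. For inputs with a fixed number of bits per coordinate, $M$ is linear in the dimension. The proof is in Appendix A.

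**Transferability and the saddle point.** The forger is chosen once, and part 2 applies it to all models covered by the tests. So a trade-off always comes with a transferable attack. The forger is found as the solution of a generator–discriminator game in which the generator may only perturb a real input. A good strategy for the discriminator in that game yields a switch that is both accurate and robust.

### 2.2 Separated classes do not rule out the mechanism

**Corollary 2.2.** *Given a $(K,\gamma)$-convincing forger with success rate $\Phi$, there is a task $\widetilde{\mathcal D}$ such that:*

1. *$|\widetilde{\mathcal D}(T)-\mathcal D(T)|\le2\gamma$ for every $T\in\mathcal T$;*
2. *on $\widetilde{\mathcal D}$, every classifier, of any complexity, has $K\operatorname{err}(h)+\operatorname{err}_\varepsilon(h)\ge(1-1/K)\Phi-2\gamma$;*
3. *the robust error of $g$ on $\widetilde{\mathcal D}$ exceeds that on $\mathcal D$ by at most $1/K+\gamma$.*

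Suppose that bounded models show the behavior (1) for a large $K$, although $K\operatorname{err}(f)$ and $\operatorname{err}_\varepsilon(g)$ are small. Then $\Phi$ is close to $1$. The tests cannot distinguish the data from a task on which (1) nearly holds for all classifiers. This remains true if $\mathcal D$ itself has a perfectly robust classifier, such as a human.

## 3 Generative Models as Adversaries

Theorem 2.1 does not describe the forger. We now give an explicit attack for the Euclidean norm $|\cdot|$ on $\mathbb R^d$.

**Data model.** A sample is a triple $(X,J,Y)$ of an input, a cluster and a label. We assume that, for some $\kappa\ge0$, the law $\mu_j$ of $X$ given $J=j$ satisfies
$$e^{-\kappa|x|^2/2}\mu_j(dx)\ \text{ is log-concave, for each } j.\tag{2}$$
The measures may live on affine subspaces. *Nothing is assumed about the labels.* Let $I=(J,Y)$, and suppose that $I$ takes $m\ge2$ values $i=(j_i,y_i)$ with positive probability. Let $\operatorname{err}^*$ denote the Bayes error.

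With $\kappa=0$, this covers any labeling of a log-concave distribution, any collection of log-concave classes, and the four-cluster distribution of Tsipras et al. With $\kappa>0$, it covers all smooth densities with $\nabla^2\log\mu_j\preceq\kappa\,\mathrm{Id}$, which may be multimodal.

**The sampler.** For a subgaussian probability measure $\rho$, let $a_\rho(t,\theta)$ be the mean of the tilted measure proportional to $e^{\langle\theta,z\rangle-t|z|^2/2}\rho(dz)$. Given a Brownian motion $B$, solve
$$\theta_t=B_t+\int_0^t a_\rho(u,\theta_u)\,du,\qquad\text{and set}\quad\Psi_\rho(B)=\lim_{t\to\infty}\theta_t/t.\tag{3}$$
Then $\Psi_\rho(B)\sim\rho$. This is stochastic localization (Eldan, 2013). After a change of time it is the denoising diffusion sampler, and $a_\rho$ is the ideal denoiser.

The sampler can be inverted. Given $X\sim\rho$, take an independent Brownian motion $W$, put $\theta_t=tX+W_t$, and read off $B$ from (3). Then $B$ is a Brownian motion and $\Psi_\rho(B)=X$.

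**The counterfactual attack.** Fix $\gamma\in(0,1]$ and $\delta\in(0,1/10]$, and set
$$\sigma=\frac{2\varepsilon}{\gamma}\sqrt{\log(1/\delta)},\qquad \ell=\log(m/\delta),\qquad r=250\,\sigma\sqrt\ell .$$
Given $(X,I)$, the attack proceeds as follows.

1. Draw a noisy copy $V\sim\mathcal N(X,\sigma^2\mathrm{Id})$. Let $\nu_{i,v}$ be the law of $X$ given $I=i$ and $V=v$, and let $w_i(v)=\Pr[I=i\mid V=v]$. Call $i$ *active* if $w_i(V)\ge\delta/m$.
2. Invert the sampler for $\nu_{I,V}$ to obtain $B$. This Brownian motion is independent of $(V,I)$.
3. Generate the counterfactuals $Z_i=\Psi_{\nu_{i,V}}(B)$, so that $Z_I=X$.

The error of a classifier against the attack is
$$\operatorname{err}^{\rm gen}(h)=\Pr\big[\exists\text{ active }i:\ |Z_i-X|\le r,\ h(Z_i)\ne Y\big].$$

The counterfactuals are natural examples, in the same sense as in (1). Given $V$, we have $Z_i\sim\nu_{i,V}$, and $\mathbf 1[i\text{ active}]\le(m/\delta)w_i(V)$. Hence for every set $E$,
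$$\Pr[(Z_i,y_i)\in E\text{ for some active }i]\le(m/\delta)\,\mathcal D(E).$$

### 3.1 The counterfactual attack is nearly optimal

Clearly $\operatorname{err}^{\rm gen}(h)\le\operatorname{err}_r(h)$. Our second theorem goes in the other direction. For a randomized classifier, the robust error means $\mathbb E\sup_{|z-X|\le\varepsilon}\Pr[h(z)\ne Y]$, where the inner probability is over the classifier's coins.

**Theorem 3.1 (Counterfactuals suffice).** *Assume (2) with $\kappa\sigma^2\le1/2$. For every classifier $h$ there is a randomized classifier $h'$ with*
$$\operatorname{err}(h')\le\operatorname{err}(h)+\operatorname{err}^*+2\delta,\qquad \operatorname{err}_\varepsilon(h')\le e^\gamma\operatorname{err}^{\rm gen}(h)+10\delta .$$
*For two labels, some mixture of deterministic classifiers has the same two errors on average.*

The ratio of the radii is
$$r/\varepsilon=500\,\gamma^{-1}\sqrt{\log(1/\delta)\log(m/\delta)}.$$
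It does not depend on the dimension, the covariances or the labeling rule. For comparison, regenerating the input with fresh randomness can move it by about $\sigma\sqrt d$. For two log-concave classes there is just one counterfactual besides the input itself.

The idea of the proof is as follows. The noisy copy $V$ plays the role of the robust feature, since an $\varepsilon$-perturbation hardly changes its law. Given $V$, changing the label within a cluster moves the sample very little. Changing the cluster moves it far only if a Lipschitz feature separates the two clusters, and $h'$ can then use that feature. The details are in Appendix B.

### 3.2 A formula for the frontier

For two labels and $K\ge0$, let $\mathcal L_\varepsilon(K)=\inf_h[K\operatorname{err}(h)+\operatorname{err}_\varepsilon(h)]$, the infimum being over all measurable classifiers. These values determine the convexified frontier. Now solve the same problem on the $m$ random points $Z_i$:
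$$\Lambda(K)=\mathbb E\min_{c\in\mathcal Y^m}\sum_i w_i(V)\Big(K\,\mathbf 1[c_i\ne y_i]+\mathbf 1\big[\exists\text{ active }i':|Z_{i'}-Z_i|\le r,\ c_{i'}\ne y_i\big]\Big).$$

**Corollary 3.2.** *Under the assumptions of Theorem 3.1,*
$$\Lambda(K)\le\mathcal L_r(K)\qquad\text{and}\qquad\mathcal L_\varepsilon(K)\le e^\gamma\Lambda(K)+K(\operatorname{err}^*+2\delta)+10\delta .$$

The inner minimum is a minimum-cut problem, and its value lies in $[0,K+1]$. Given the weights $w_i$ and the ideal sampler, $\Lambda(K)$ can therefore be estimated from a number of runs that is independent of $d$. Taking $K=0$ gives the optimal robust error. The term $\operatorname{err}^*$ is negligible when standard classification is easy, which is the regime studied by Tsipras et al.

## 4 Related work

Optimal transport characterizes the optimal robust error of unrestricted binary classifiers (Bhagoji et al., 2019; Pydi and Jog, 2020; Frank and Niles-Weed, 2024). The resulting attacks solve a $d$-dimensional transport problem, and their outputs need not resemble data. That theory also does not cover bounded models, for which robustness can be hard for cryptographic reasons (Degwekar et al., 2019). Theorem 2.1 takes the achievable robust error as given and explains the additional cost of being accurate as well.

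Our proof of Theorem 2.1 follows the min-max proof of the dense model theorem (Reingold et al., 2008; Gowers, 2010). Feige et al. (2015) use min-max arguments and ensembles for robust classification. Yin et al. (2020) train detectors with a similar one-sided objective and observe that they are generative. Głuch et al. (2024) relate defenses to transferable attacks in an interactive model.

Fawzi et al. (2018) use generative models to bound robustness from above, and Stutz et al. (2019) study attacks confined to the data manifold. Theorem 3.1 supplies a converse: when one fixed generative attack fails, a robust classifier exists. The attack combines noise-and-denoise editing (Meng et al., 2022) with reuse of the recovered noise (Wu and De la Torre, 2023). The proof uses randomized smoothing as in Lecuyer et al. (2019), and thresholding as in Bungert et al. (2023).

Driving two localizations by one Brownian motion is the parallel coupling of Klartag and Lehec (2025). Lemma B.1 is the contraction estimate of Mikulincer and Shenfeld (2021). Chewi et al. (2026) study the stability of the corresponding deterministic flow in its target measure. The estimate of that kind that we need is a tool here, and Appendix C proves it to keep the paper self-contained.

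## 5 Conclusions and future directions

A trade-off between accuracy and robustness is always witnessed by an attack that imitates another class. For log-concave clusters and $\ell_2$ perturbations, a diffusion sampler supplies such imitations at nearly the optimal radius. This is one precise form of the connection that Tsipras et al. conjectured.

The results have limits. We do not show that gradient attacks on a particular trained network produce these forgeries, and the forger of Theorem 2.1 need not be efficient. Theorem 3.1 uses exact denoisers conditioned on the cluster. Its constants are large, and we do not claim that $h'$ is efficient. An explicit counterpart of Theorem 3.1 for $\ell_\infty$ remains open.

## A Proofs of Theorem 2.1 and Corollary 2.2

**Part 1 of the theorem.** Consider the zero-sum game in which one player chooses a forger and a weight $\varphi\in[0,K]^{\mathcal X\times\mathcal Y}$, and the other chooses $T\in\operatorname{conv}\mathcal T$. The first player receives
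$$F(1)-\gamma^{-1}\big(F(T)-\mathcal D(\varphi T)\big).$$
Both strategy sets are compact and convex, and the payoff is affine in each strategy. So the game has a value $v$, and both players have optimal strategies.

For a function $S$, let $\underline S(x,y)$ be the minimum of $S(x',y')$ over $\|x'-x\|\le\varepsilon$ and $y'\ne y$. Let $T^*$ be an optimal strategy of the second player, and put $S=T^*/\gamma$. The best response can be chosen pointwise, which gives
$$v=\mathbb E(1-\underline S)_++K\,\mathbb E S_+\ \ge0 .$$

Take an optimal strategy of the first player. Averaging its payoffs against $T$ and $-T$ gives $F(1)\ge v$. Each payoff separately gives $|F(T)-\mathcal D(\varphi T)|\le\gamma(F(1)-v)\le\gamma$. The forger is thus convincing, and it remains to prove that $v\ge\operatorname{Gap}_K-\gamma$.

Draw $M$ tests independently from the mixture defining $T^*$. By Hoeffding's inequality and a union bound, with positive probability their average is uniformly within $\gamma^2/(2K)$ of $T^*$. Fix such tests, and let $S'$ be their average divided by $\gamma$. Then $|S'-S|\le\gamma/(2K)$, so
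$$v+\gamma\ge\mathbb E(1-\underline{S'})_++K\,\mathbb E S'_+\ge\int_0^1\big(\Pr[\underline{S'}\le t]+K\Pr[S'>t]\big)\,dt .$$
Choose $t$ at which the integrand is at most $v+\gamma$. Let $h$ be the switch that outputs $g(x)$ when $S'(x,f(x))>t$.

If $f(x)=y$ and $S'(x,y)\le t$, then $h(x)=y$. Hence
$$\operatorname{err}(h)\le\operatorname{err}(f)+\Pr[S'>t].$$
Next, suppose that $\underline{S'}(x,y)>t$ and that $g$ is robustly correct at $(x,y)$. Let $\|z-x\|\le\varepsilon$. If $f(z)=y$, both branches output $y$. If $f(z)\ne y$, then $S'(z,f(z))>t$, and so $h(z)=g(z)=y$. Hence
$$\operatorname{err}_\varepsilon(h)\le\operatorname{err}_\varepsilon(g)+\Pr[\underline{S'}\le t].$$
Together, these bounds give $\operatorname{Gap}_K\le v+\gamma$.

**Part 2 of the theorem.** Let $T_h(x,y)=\mathbf 1[h(x)\ne y]$. When the forger succeeds, either $h(x')\ne y$, which is a robust error, or $h(x')=y\ne y'$, so that $T_h(x',y')=1$. Thus
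$$\Phi\le\operatorname{err}_\varepsilon(h)+F(T_h)\le\operatorname{err}_\varepsilon(h)+K\operatorname{err}(h)+\gamma.\qquad\square$$

**The corollary.** Define the nonnegative measure
$$\widehat{\mathcal D}=(1-\varphi/K)\,\mathcal D+F/K .$$
It satisfies $|\widehat{\mathcal D}(T)-\mathcal D(T)|\le\gamma/K$ for all tests. In particular, its mass is within $\gamma/K$ of $1$. Let $\widetilde{\mathcal D}$ be its normalization. Normalizing changes the integral of any $[-1,1]$-valued function by at most $\gamma/K$. This proves item 1, and item 3 follows from $\widehat{\mathcal D}\le\mathcal D+F/K$.

For item 2, fix any $h$ and run the forger on a sample from $\mathcal D$. Under $\widehat{\mathcal D}$, the term $F/K$ shows that $K$ times the error of $h$ is at least $\Pr[\text{success},\,h(x')=y]$. The other term shows that the robust error is at least $\Pr[\text{success},\,h(x')\ne y]-\mathcal D(\varphi)/K$. Since $\mathcal D(\varphi)\le\Phi+\gamma$, the sum is at least $(1-1/K)\Phi-\gamma/K$. This lower bound is at most $1$, so normalizing reduces it by at most $\gamma/K$. $\square$

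## B Proofs of Theorem 3.1 and Corollary 3.2

Call $\rho$ *$\lambda$-strongly log-concave* if $e^{\lambda|z|^2/2}\rho(dz)$ is log-concave. Let $A_\rho=\nabla_\theta a_\rho$, which is the covariance of the tilted measure. We use the following standard facts. For (F1), see Liptser and Shiryaev (2001) or Klartag and Lehec (2025, §2). For the others, see Bakry et al. (2014).

- **(F1)** The solution of (3) has the law of $(tX+W_t)_{t\ge0}$, with $X\sim\rho$ independent of the Brownian motion $W$. The process $a_t=a_\rho(t,\theta_t)$ is a martingale, satisfies $da_t=A_\rho(t,\theta_t)\,dB_t$, and converges to $\Psi_\rho(B)$ in $L^2$.
- **(F2)** If $\rho$ is $\lambda$-strongly log-concave, then $0\preceq A_\rho(t,\theta)\preceq(\lambda+t)^{-1}\mathrm{Id}$ (Brascamp–Lieb). Also $W_2^2(\tilde\rho,\rho)\le(2/\lambda)\,\mathrm{KL}(\tilde\rho\,\|\,\rho)$ for every $\tilde\rho$ (Talagrand's inequality).
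- **(F3)** Suppose a real function $R(B)$ changes by at most $L\|u\|_{L^2}$ when $\int_0^\cdot u$ is added to $B$. Then $\Pr[R>\mathbb ER+Lb]\le e^{-b^2/2}$ for $b\ge0$.

Measurability of suprema over balls is understood with respect to the completed measure.

In the next three lemmas, $\rho$ and $\rho'$ are $\lambda$-strongly log-concave with $\lambda>0$.

**Lemma B.1 (Changing the noise).** *We have $|\Psi_\rho(B+\int_0^\cdot u)-\Psi_\rho(B)|\le\lambda^{-1/2}\|u\|_{L^2}$.*

*Proof.* By (F2), the difference $e_t$ of the two solutions of (3) satisfies $\frac d{dt}|e_t|\le|e_t|/(\lambda+t)+|u_t|$. Therefore
$$\frac{|e_T|}{\lambda+T}\le\int_0^T\frac{|u_t|}{\lambda+t}\,dt\le\lambda^{-1/2}\|u\|_{L^2}.$$
Let $T\to\infty$. $\square$

**Lemma B.2 (Changing the label).** *If $\nu$ is a probability measure with $\nu\le e^{\ell}\rho$, then*
$$\Pr\big[|\Psi_\nu(B)-\Psi_\rho(B)|>\sqrt{20\ell/\lambda}\,\big]\le e^{-2\ell}.$$

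*Proof.* Let $\theta$ solve (3) for $\nu$, and put $u_t=a_\nu(t,\theta_t)-a_\rho(t,\theta_t)$. Then $\theta$ also solves (3) for $\rho$ with the driving path $B+\int_0^\cdot u$. By Lemma B.1, it suffices to bound $\|u\|_{L^2}$.

Let $L_t$ be the ratio of the normalizing constants of the tilts of $\nu$ and $\rho$ at $(t,\theta_t)$. Then $L_0=1$ and $L_t\le e^\ell$. Itô's formula gives
$$d\log L_t=\langle u_t,dB_t\rangle+\tfrac12|u_t|^2dt .$$
The supermartingale $\exp\big(-\frac12\int_0^t\langle u,dB\rangle-\frac18\int_0^t|u|^2\big)$ therefore equals $L_t^{-1/2}\exp\big(\frac18\int_0^t|u|^2\big)$. It follows that $\mathbb E\exp(\|u\|_{L^2}^2/8)\le e^{\ell/2}$. By Markov's inequality, $\Pr[\|u\|_{L^2}^2>20\ell]\le e^{-2\ell}$. $\square$

**Lemma B.3 (Changing the cluster).** *With probability at least $1-e^{-2\ell}$,*
$$|\Psi_\rho(B)-\Psi_{\rho'}(B)|\le20\,W_1(\rho,\rho')+(30+4\sqrt\ell)\,\lambda^{-1/2}.$$

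*Proof.* Condition a $W_1$-optimal coupling on the distance being at most $2W_1$. This event has probability at least $1/2$, so the new marginals are bounded by $2\rho$ and $2\rho'$. By (F2) and the triangle inequality,
$$W_2(\rho,\rho')\le2W_1+2\sqrt{2\log2/\lambda}\le2W_1+3\lambda^{-1/2}.$$
Lemma C.1 bounds the mean of $|\Psi_\rho-\Psi_{\rho'}|$ by $10W_2$. By Lemma B.1, fact (F3) applies with $L=2\lambda^{-1/2}$. Take $b=2\sqrt\ell$. $\square$

**Labeling rules.** We prove a slightly more general form of the theorem. Let $c_i(v,B)\in\mathcal Y$ be any measurable labels for the counterfactuals, and define
$$e_0=\Pr[c_I\ne Y],\qquad e_1=\Pr[\exists\text{ active }i:\ |Z_i-Z_I|\le r,\ c_i\ne Y].$$
We construct $h'$ with
$$\operatorname{err}(h')\le e_0+\operatorname{err}^*+2\delta,\qquad\operatorname{err}_\varepsilon(h')\le e^\gamma e_1+10\delta.\tag{4}$$
Theorem 3.1 is the case $c_i=h(Z_i)$.

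**The classifier.** Let $\rho_{j,v}$ be the law of $X$ given $J=j$ and $V=v$. By (2), it is $\lambda$-strongly log-concave with $\lambda=1/(2\sigma^2)$. If $i$ is active at $v$, then $\nu_{i,v}\le e^\ell\rho_{j_i,v}$.

For each $v$ and each pair of clusters $j,j'$, choose a 1-Lipschitz function $\psi$ with
$$\rho_{j,v}(\psi)-\rho_{j',v}(\psi)\ge W_1(\rho_{j,v},\rho_{j',v})-\sigma.$$
Kantorovich duality provides one. Taking the first suitable member of a fixed countable dense family makes the choice measurable in $v$. Let $\mathcal F_v$ be the resulting set of at most $m^2$ functions, and put $\tau=3\sigma\sqrt\ell$.

Say that cluster $j$ is *plausible* for $(z,v)$ if $|\psi(z)-\rho_{j,v}(\psi)|\le\tau+\varepsilon$ for all $\psi\in\mathcal F_v$. Since $\varepsilon\le\sigma$, two clusters that are plausible for the same $(z,v)$ satisfy
$$W_1(\rho_{j,v},\rho_{j',v})\le2\tau+2\varepsilon+\sigma\le9\sigma\sqrt\ell.\tag{5}$$

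On input $z$, the classifier $h'$ draws $v\sim\mathcal N(z,\sigma^2\mathrm{Id})$ and a fresh Brownian motion $B'$. Its *candidates* are the active indices whose clusters are plausible for $(z,v)$. If there are candidates and their labels $c_i(v,B')$ all agree, it outputs that label. Otherwise it outputs the Bayes prediction at $z$.

**Four bad events.** Consider the following events for a tuple $(X,I,v,B')$. Counterfactuals and labels are evaluated at $(v,B')$.

- $E_1$: the index $I$ is not active.
- $E_2$: some $\psi\in\mathcal F_v$ has $|\psi(X)-\rho_{J,v}(\psi)|>\tau$.
- $E_3$: the index $I$ is active, and some active $i$ has $W_1(\rho_{j_i,v},\rho_{J,v})\le9\sigma\sqrt\ell$ and $|Z_i-Z_I|>r$.
- $E_4$: some active $i$ has $|Z_i-Z_I|\le r$ and $c_i\ne Y$.

We first bound their probabilities when $v=V$, the noisy copy of the unperturbed input.

We have $\Pr[E_1]=\sum_i\mathbb E\big[w_i\mathbf 1[w_i<\delta/m]\big]\le\delta$.

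Given $(J,V)$, the input has law $\rho_{J,V}$. So Lemma B.1 and (F3) give
$$\Pr[E_2]\le2m^2e^{-\lambda\tau^2/2}=2m^2e^{-9\ell/4}\le\delta.$$

For $E_3$, condition on $(I,V)$. Pass from $Z_i$ to $\Psi_{\rho_{j_i,V}}(B')$, then to $\Psi_{\rho_{J,V}}(B')$, and then to $Z_I$. Lemma B.2 bounds the first and last steps by $7\sigma\sqrt\ell$ each. Lemma B.3 bounds the middle step by $230\sigma\sqrt\ell$. The total is less than $r$. A union bound over $i$ gives $\Pr[E_3]\le3me^{-2\ell}\le\delta$.

Finally, $(V,I,B')$ has the same law as $(V,I,B)$, so $\Pr[E_4]=e_1$.

**Standard error.** Take $z=X$. Outside $E_1\cup E_2$, the index $I$ is a candidate. The output is then either $c_I(V,B')$ or the Bayes prediction. This proves the first inequality in (4).

**Robust error.** Let $E=E_1\cup\dots\cup E_4$, and note that this event does not involve the perturbed input. Suppose that $E$ does not occur, and let $|z-X|\le\varepsilon$. Then $I$ is a candidate for $(z,v)$. By (5) and the failure of $E_3$, every candidate $i$ has $|Z_i-Z_I|\le r$. Since $E_4$ fails, all candidates carry the label $Y$, and the output is $Y$.

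It remains to account for the fact that $v$ is centered at $z$ instead of $X$. Put $b=|z-X|/\sigma$, so that $b\le\gamma/(2\sqrt{\log(1/\delta)})$. Under $\mathcal N(z,\sigma^2\mathrm{Id})$, the log-likelihood ratio with respect to $\mathcal N(X,\sigma^2\mathrm{Id})$ has law $\mathcal N(b^2/2,b^2)$. Since $b^2/2\le\gamma/8$, it exceeds $\gamma$ with probability at most $\exp(-(7\gamma/8)^2/(2b^2))\le\delta$. Hence, for fixed $(X,I)$,
$$\sup_{|z-X|\le\varepsilon}\Pr[h'(z)\ne Y]\le e^\gamma\Pr_{v\sim\mathcal N(X,\sigma^2\mathrm{Id}),\,B'}[E]+\delta .$$
Averaging over $(X,I)$ gives $\operatorname{err}_\varepsilon(h')\le e^\gamma(e_1+3\delta)+\delta$, which proves (4).

**Two labels.** Let $\pi(z)=\Pr[h'(z)=+1]$. For $u\in[0,1]$, let $h_u$ output $+1$ exactly when $\pi(z)>u$. If $Y=-1$, the set of $u$ for which $h_u$ errs somewhere in the $\varepsilon$-ball has measure $\sup\pi$, the supremum being over that ball. If $Y=+1$, it has measure $\sup(1-\pi)$. The same holds for the ball of radius zero. So for uniform $u$, the average errors of $h_u$ equal those of $h'$. $\square$

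**Proof of Corollary 3.2.** For any labeling rule, the expectation of the sum in the definition of $\Lambda(K)$ equals $Ke_0+e_1$. Taking $c_i=h(Z_i)$ gives $\Lambda(K)\le K\operatorname{err}(h)+\operatorname{err}_r(h)$ for every $h$. For the other inequality, let $c(v,B)$ be the first minimizer in a fixed ordering of $\mathcal Y^m$. Apply (4), and choose a threshold $u$ that does at least as well as the average. $\square$

## C The cost of sharing the noise

**Lemma C.1.** *If $\mu$ and $\nu$ are strongly log-concave, then $\mathbb E|\Psi_\mu(B)-\Psi_\nu(B)|^2\le100\,W_2^2(\mu,\nu)$.*

*Proof.* The sampler commutes with translations. Both $\mathbb E|\Psi_\mu-\Psi_\nu|^2$ and $W_2^2$ split into the squared distance of the means plus the corresponding centered quantity. So we may assume that both measures are centered.

Let $\mu_s$ and $\nu_s$ be their convolutions with $\mathcal N(0,s\,\mathrm{Id})$. These have smooth log-concave densities with Lipschitz scores. The function $\omega(s)=W_2^2(\mu_s,\nu_s)$ is nonincreasing, since the same noise can be added to both sides of a coupling.

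**Step 1: an identity for the cost.** Let $\theta,\theta'$ solve (3) for $\mu,\nu$, and put
$$H_t=t\big(A_\mu(t,\theta_t)-A_\nu(t,\theta'_t)\big),\qquad z_s=s\theta_{1/s},\qquad z'_s=s\theta'_{1/s}.$$
By (F2), $H_t$ is symmetric with operator norm at most $1$. By (F1),
$$D^2:=\mathbb E|\Psi_\mu-\Psi_\nu|^2=\int_0^\infty t^{-2}\,\mathbb E\|H_t\|_{HS}^2\,dt<\infty .$$
By (F1) and time inversion, $(z_s)$ has the law of a sample from $\mu$ plus an independent Brownian motion in $s$. The same holds for $(z'_s)$ and $\nu$.

Let $b_s=\nabla\log\mu_s(z_s)$ and $b'_s=\nabla\log\nu_s(z'_s)$. Differentiating the convolution gives $b_{1/t}=t\,a_\mu(t,\theta_t)-\theta_t$. By (F1), its differential is $(tA_\mu-\mathrm{Id})\,dB_t$. Consequently
$$\Gamma_s:=b_s-b'_s=\int_0^{1/s}H_t\,dB_t,\qquad z_s-z'_s=\int_0^{1/s}(t^{-1}-s)H_t\,dB_t .$$
Set $Q(s)=\mathbb E\langle z_s-z'_s,\Gamma_s\rangle$ and $\Delta_s=\Gamma_s-\Gamma_{2s}$. The Itô isometry and Fubini's theorem give
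$$\int_0^\infty Q(s)\,ds=\tfrac12D^2,\qquad\int_0^\infty s\,\mathbb E|\Delta_s|^2ds=\tfrac38D^2.\tag{6}$$

**Step 2: comparison with optimal transport.** Let $z'_s\mapsto z'_s+\xi_s$ be the optimal map from $\nu_s$ to $\mu_s$. Let $z_s\mapsto z_s+\xi'_s$ be the optimal map in the other direction. Concavity of $\log\mu_s$ gives
$$\log\mu_s(z'_s+\xi_s)\le\log\mu_s(z_s)+\langle b_s,\,z'_s+\xi_s-z_s\rangle .$$
The two logarithms have the same expectation, so $\mathbb E\langle b_s,z_s-z'_s\rangle\le\mathbb E\langle b_s,\xi_s\rangle$. Adding the symmetric inequality, we get
$$Q(s)\le\mathbb E\langle\Gamma_s,\xi_s-\xi'_s\rangle+\mathbb E\langle b'_s,\xi_s\rangle+\mathbb E\langle b_s,\xi'_s\rangle .$$
Displacement convexity of entropy (Ambrosio et al., 2008, Chapter 10) states that
$$\mathbb E\langle b'_s,\xi_s\rangle\le\int\mu_s\log\mu_s-\int\nu_s\log\nu_s,$$
and likewise with the measures exchanged. The last two terms therefore have a nonpositive sum, and
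$$Q(s)\le\mathbb E\langle\Gamma_s,\xi_s-\xi'_s\rangle.\tag{7}$$

**Step 3: correlation yields a cheaper coupling.** Fix $0<q\le s$ and an independent Brownian motion $\widetilde B$. Define
$$N=\frac s6\int_{1/(2s)}^{1/s}d\widetilde B_t,\qquad N'=\frac s6\int_{1/(2s)}^{1/s}\Big(H_t\,dB_t+\sqrt{\mathrm{Id}-H_t^2}\,d\widetilde B_t\Big).$$
Both have law $\mathcal N(0,\frac s{72}\mathrm{Id})$. The vector $N$ is independent of $B$. By Lévy's characterization, $N'$ is independent of $z'_{2s}$.

The increment $z'_{2s}-z'_q$ is Gaussian and independent of $z'_q$, so $z'_{2s}+\xi_q\sim\mu_{2s}$. Thus $(z'_{2s}+\xi_q+N,\ z'_{2s}+N')$ couples $\mu_S$ and $\nu_S$, where $S=2s+s/72\le3s$. It follows that
$$\omega(3s)\le\mathbb E|\xi_q-(N'-N)|^2 .$$
Now $N'-N$ is $\frac s6\Delta_s$ plus an integral against $\widetilde B$, which has conditional mean zero given $B$. Since $1-\sqrt{1-x^2}\le|x|$, the second moment of that integral is at most $\frac{s^2}{36}\mathbb E|\Delta_s|^2$. Expanding the square and using $\mathbb E|\xi_q|^2=\omega(q)$ yields
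$$\mathbb E\langle\xi_q,\Delta_s\rangle\le\frac3s\big(\omega(q)-\omega(3s)\big)+\frac s6\,\mathbb E|\Delta_s|^2 .$$
Exchanging the measures gives the same bound for $-\mathbb E\langle\xi'_q,\Delta_s\rangle$.

**Step 4: summing over scales.** Since $\Gamma_q=\sum_{n\ge0}\Delta_{2^nq}$ in $L^2$, inequality (7) and Step 3 give
$$Q(q)\le\sum_{n\ge0}\Big[\frac{6}{2^n}\cdot\frac{\omega(q)-\omega(3\cdot2^nq)}q+\frac{2^nq}3\,\mathbb E|\Delta_{2^nq}|^2\Big].$$
All terms are nonnegative. For $a>1$, Frullani's formula gives $\int_0^\infty(\omega(q)-\omega(aq))\,dq/q\le\omega(0)\log a$. Integrating over $q$ and using (6), we obtain
$$\tfrac12D^2\le6\,\omega(0)\sum_{n\ge0}2^{-n}\log(3\cdot2^n)+\tfrac18D^2\sum_{n\ge0}2^{-n}=12\log6\cdot\omega(0)+\tfrac14D^2 .$$
Hence $D^2\le48\log6\cdot\omega(0)\le100\,W_2^2(\mu,\nu)$. $\square$
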